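# Two Types Suffice: The Complexity of Exact Planning for a Bayesian Observer

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observer-aware MDP (OAMDP) rewards an agent for the beliefs it induces in an observer. With a tabular Bayesian observer, the finite-horizon value problem is known to be PSPACE-complete, but the hardness proof needs a growing number of types and a reward that evaluates a Boolean formula. We show that neither is necessary. With two types, a uniform prior and one fixed linear legibility reward, the value problem is PSPACE-complete for unary horizons, EXPTIME-complete for binary horizons, and undecidable for discounted infinite horizons. We then classify all two-type belief rewards that are locally Hölder continuous and polynomial-time computable. Computing the value for a unary horizon to a given number of bits takes polynomial time if the reward is affine in the log-odds or in a power of the odds. It is PSPACE-hard under Turing reductions otherwise. The lower bounds concern exact or exponentially precise values.

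## 1 INTRODUCTION

A warehouse robot approaches a fork while a worker tries to guess which way it will turn. The worker has two hypotheses, so her belief is a single number. The robot would like that number to favor its true destination. This is about as small as observer-aware planning gets, and one might expect an optimal plan to be easy to compute.

Behavior that reveals a goal (Dragan et al., 2013), meets expectations (Zhang et al., 2017) or misleads (Masters and Sardina, 2017) can be described by the OAMDP model of Miura and Zilberstein (2021). They proved that the finite-horizon value problem is PSPACE-complete for Bayesian observers. Their reduction from QSAT uses one type per variable, records truth values as zeros in the belief, and lets the reward evaluate the formula. Later work developed grid-based approximations (Miura et al., 2024) and transferred the same hardness result to partially observing observers (Lepers et al., 2025). These results do not determine the complexity for a fixed number of types, or for the rewards used in applications.

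In this paper, we show that two types and an ordinary reward are enough. Our main tool is an auxiliary process whose rewards are differences of belief rewards (Section 3). After relating it to earlier techniques (Section 4), we consider the legibility reward $b(\theta_1)-b(\theta_2)$. The value problem for this reward is PSPACE-complete, EXPTIME-complete or undecidable, according to whether the horizon is unary, binary, or infinite with discounting (Section 5).

We then allow any locally Hölder, polynomial-time computable belief reward (Section 6). With two types, computing the value to a given number of bits is PSPACE-hard under Turing reductions, except for two explicit families that are solvable in polynomial time (Theorem 3). Among bounded rewards of this kind, every nonconstant one is hard, for every fixed number of types greater than one (Corollary 2). Finally, we consider softmax observers who know the true dynamics (Section 7). For bounded rewards, the two-type lower bounds persist if a task reward is added. For monotone rewards and a suitable prior, Theorem 3 needs no task reward.

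## 2 BACKGROUND

**OAMDP$_{BU}$** An OAMDP with Bayesian updates has finite sets $S$, $A$ and $\Theta$ of states, actions and types. It also has a transition function $T$, an initial state, a prior $b_0$, and an observer table $\hat{Pr}$. The observer updates by
$$b_{t+1}(\theta)\propto \hat{Pr}(s_{t+1},a_t\mid\theta,s_t)\,b_t(\theta).$$
The optimal value over history-dependent policies is
$$V_H=\max_\pi \mathbb E\Big[\sum_{t=0}^{H}\gamma^tR(b_t)\Big].$$
For bounded $R$ and $\gamma<1$, the infinite-horizon value is $V_\infty=\lim_H V_H$.

The tables and the prior are rational and given in binary. We assume that $b_0$ is positive and that $\hat{Pr}(s',a\mid\theta,s)>0$ whenever $T(s,a,s')>0$, so no type is ever ruled out. The reward $R$ and the rational discount factor $\gamma\in(0,1]$ are fixed and are not part of the input.

**Odds** With two types, we describe a belief by its odds $x=b(\theta_1)/b(\theta_2)$. Each update multiplies $x$ by a likelihood ratio. We write $f(x)$ for the reward at odds $x$, and $F(z)=f(e^z)$ for the reward at log-odds $z$.

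**Rewards** The *legibility reward* is
$$R_{\rm leg}(b)=b(\theta_1)-b(\theta_2),\qquad f(x)=\frac{x-1}{x+1}.$$
The belief $b(\theta_1)$ and the negative Euclidean distance to $(1,0)$ are increasing affine functions of $R_{\rm leg}$, so they have the same optimal policies.

A reward is *admissible* if it satisfies two conditions:

1. It is Hölder continuous on each compact set of positive beliefs.
2. Given a positive rational belief and $m$ in unary, it can be evaluated to within $2^{-m}$ in polynomial time.

Euclidean distance, entropy and $\log b(\theta)$ are admissible.

**Problems** The *value problem* asks whether $V_H\ge K$ for a given rational $K$. Since rewards such as entropy are irrational, we also consider the *precision problem*: given $H$ and $m$ in unary, compute $V_H$ to within $2^{-m}$.

For admissible $R$ and unary $H$, reachable beliefs have polynomially many bits, so $|V_H|$ is at most exponential. Binary search therefore reduces the precision problem to the value problem. Hardness of the former under polynomial-time Turing reductions carries over to the latter.

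## 3 CONTRAST PROCESSES

The reward $R$ is collected at every step, and a reduction cannot switch it off or change its sign. This section removes that obstacle. We first attach evidence to states.

**Lemma 1.** *Given $S,A,T$ and positive rationals $\ell(s)$, we can add one unreachable state and define a two-type observer so that leaving $s$ always multiplies the odds by $\ell(s)$.*

*Proof.* Add a state $\bot$ with $\ell(\bot)=1$. Let $p_1(s)=\ell(s)/(1+\ell(s))$ and $p_2(s)=1/(1+\ell(s))$. For $s'\in S$, set
$$\hat{Pr}(s',a\mid\theta_i,s)=\frac{p_i(s)}{|S||A|},\qquad \hat{Pr}(\bot,a\mid\theta_i,s)=\frac{1-p_i(s)}{|A|}.$$
These are probability distributions, and every transition into $S$ has likelihood ratio $\ell(s)$. □

Section 7 gives a second implementation, in which the observer knows $T$.

**Definition.** A *contrast process* consists of:

- a finite set $Q$ of at least two nodes, with a start node $q_0$;
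- rational transition probabilities $P(q,a,q')$ with $\sum_{q'}P(q,a,q')\le1$, where missing probability ends the process;
- positive rationals $\lambda_q,\mu_q^+,\mu_q^-$ for each node.

With $\eta=\gamma^2/|Q|$, its values are $U_0=0$ and
$$U_{k+1}(q,x)=f(\mu_q^+x)-f(\mu_q^-x)+\eta\max_a\sum_{q'}P(q,a,q')\,U_k(q',\lambda_qx).\tag{1}$$

A node with $\mu_q^+=\mu_q^-$ pays nothing, and exchanging $\mu_q^+$ with $\mu_q^-$ negates the payment. In the constructions below, unspecified multipliers equal $1$, and an action that names no available option acts like a fixed available one.

**Lemma 2.** *From a contrast process we can construct, in polynomial time, two OAMDPs $M^+$ and $M^-$ with two types and a uniform prior such that, for all $k\ge1$,*
$$V_{2k-1}(M^+)-V_{2k-1}(M^-)=\gamma\,U_k(q_0,1).$$
*Suppose also that $f(1/x)=-f(x)$, that $\lambda_{q_0}=\mu_{q_0}^-=1$, and that some permutation of $Q$ inverts both $\lambda$ and $\mu^-$. Then $V_H(M^-)=0$ for all $H$.*

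*Proof.* The idea is to draw nodes uniformly at random, whatever the agent does. The agent only influences whether the current history keeps a mark.

- The states are $(q,\sigma,i)$ with $q\in Q$, $\sigma\in\{+,-\}$ and $i\in\{0,1\}$. States with $\sigma=+$ are *marked*. The model $M^\sigma$ starts in $(q_0,\sigma,0)$.
- State $(q,\sigma,0)$ multiplies the odds by $\mu_q^\sigma$ and leads to $(q,\sigma,1)$.
- State $(q,\sigma,1)$ multiplies the odds by $\lambda_q/\mu_q^\sigma$ and draws $q'$ uniformly from $Q$. If $\sigma=+$ and the action is $a$, it leads to $(q',+,0)$ with probability $P(q,a,q')$. In all other cases it leads to $(q',-,0)$.

Lemma 1 supplies the observer. Let $V_k^\sigma(q,x)$ be the optimal value of the next $2k$ rewards from $(q,\sigma,0)$ at odds $x$. Then
$$V_{k+1}^-(q,x)=f(x)+\gamma f(\mu_q^-x)+\eta\sum_{q'}V_k^-(q',\lambda_qx),$$
$$V_{k+1}^+(q,x)=f(x)+\gamma f(\mu_q^+x)+\eta\sum_{q'}V_k^-(q',\lambda_qx)+\eta\max_a\sum_{q'}P(q,a,q')\,(V_k^+-V_k^-)(q',\lambda_qx).$$
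Subtracting shows that $(V_k^+-V_k^-)/\gamma$ satisfies (1), which proves the first claim.

In $M^-$, the nodes $q_1,q_2,\dots$ are independent and uniform under every policy. The odds are $\prod_{i<t}\lambda_{q_i}$ at time $2t$ and $\mu^-_{q_t}\prod_{i<t}\lambda_{q_i}$ at time $2t+1$. Applying the permutation to $q_1,q_2,\dots$ preserves their distribution and inverts the odds. Hence every reward has expectation zero. □

## 4 RELATIONSHIP TO OTHER MODELS

Discounted POMDPs have undecidable threshold problems (Madani et al., 2003), but POMDP beliefs can be transformed by general stochastic matrices. The updates of a two-type OAMDP are scalar multiplications, and they commute. Multi-environment MDPs with a prior (Bordais and Raskin, 2026) also have a static hidden parameter. There the parameter governs the transitions, whereas the observer's belief in an OAMDP affects only the reward.

The log-odds behave like an accumulated weight, so the closest techniques come from weighted MDPs. Haase and Kiefer (2015) proved PSPACE-hardness for reaching an exact accumulated cost. Piribauer et al. (2022) transferred this to variance-penalized objectives by mixing the original process with a reference branch. Section 6 uses that idea, together with quantified subset sum (Travers, 2006). What is new there is that the required concave test can be built from any admissible reward outside two families. Those families are the classical linear and exponential utilities (Howard and Matheson, 1972).

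Piribauer and Baier (2020) represent signed quantities as differences of two optimal values, as Lemma 2 does by a different construction. Section 5 uses the prime-exponent encoding of Minsky (1967) and the standard device of checking each simulated step on a side branch. For ordinary MDPs with a binary horizon, Balaji et al. (2019) proved that identifying an optimal first action is EXPTIME-complete. Our binary-horizon result concerns a rational threshold and does not use their reduction.

## 5 THE COMPLEXITY OF LEGIBILITY

We begin with upper bounds, which hold for any number of types.

**Theorem 1.**

*(a) For admissible $R$, the precision problem is solvable in polynomial space.*

*(b) Suppose $R$ maps rational beliefs to rationals and is exactly computable in polynomial time. The value problem is in PSPACE for unary $H$ and in EXPTIME for binary $H$. If $R$ is bounded and $\gamma<1$, the infinite-horizon value problem is co-recursively enumerable (co-r.e.).*

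*Proof.* Part (a) is the tree traversal of Miura and Zilberstein (2021). Traverse the history tree depth first, allowing an error of $2^{-m}/(H+1)$ per level. Maxima and averages do not amplify errors.

The unary case of (b) is also due to them. We add a detail, because exact values can have exponentially many bits and cannot simply be stored. Represent each value as an unreduced fraction. It is obtained from the current reward and the children's values by polynomially many integer additions, multiplications and comparisons. Bit lengths grow by a polynomial factor per level, so they are at most $2^{\rm poly}$. Each operation can be performed in space logarithmic in the length of its operands, given access to their bits. Recomputing these bits on demand gives a recursion of polynomial depth that uses polynomial space per level.

For binary $H$, the belief depends only on how often each triple $(s,a,s')$ has occurred, as in Bayes-adaptive models (Duff, 2002). There are at most $(H+1)^{|S|^2|A|}$ count vectors, and each gives a reward with at most exponentially many bits. Multiply the denominators of all these rewards by the $H$th power of a common denominator of the numbers $\gamma T(s,a,s')$. The result is a common denominator for all values and has exponentially many bits. Backward induction over times, states and count vectors thus takes exponential time.

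Finally, let $B$ be a rational bound on $|R|$. Then $V_\infty<K$ if and only if $V_H+B\gamma^{H+1}/(1-\gamma)<K$ for some $H$. □

**Theorem 2.** *With two types, a uniform prior and the reward $R_{\rm leg}$, the value problem is*

1. *PSPACE-hard for unary horizons;*
2. *EXPTIME-hard for binary horizons;*
3. *co-r.e.-hard for the infinite horizon, provided $\gamma<1$.*

*All three reductions are many-one, and they apply to each fixed $\gamma$.*

One simulation proves all three parts.

### 5.1 COUNTER GAMES

A *counter game* has $d$ integer counters, initially zero, and a finite directed graph. Each vertex $v$ belongs to the agent or to an opponent. It carries a vector $\delta(v)\in\{-1,0,1\}^d$ and a set $Z(v)\subseteq\{1,\dots,d\}$. The start vertex $v_0$ has $\delta(v_0)=0$.

A visit to $v$ adds $\delta(v)$ to the counters. The visit is *legal* if afterwards all counters are nonnegative and those in $Z(v)$ are zero. The owner of $v$ then chooses a successor, and the play ends if there is none. The agent *wins* if it has a strategy under which every visit is legal.

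**Lemma 3.** *From a counter game we can construct, in polynomial time, a rational $K$ and a two-type OAMDP with a uniform prior and reward $R_{\rm leg}$ such that:*

*(i) If $V_H\ge K$ for some odd $H$, or if $\gamma<1$ and $V_\infty\ge K$, then the agent wins.*

*(ii) If the agent wins and $\gamma<1$, then $V_\infty=K$.*

*(iii) If the agent has a winning strategy whose plays have at most $t$ visits, then $V_{2k-1}=K$ for $k=(d+1)t+3$.*

*Proof.* **An equality test.** Although $f$ is monotone, a combination of its differences can single out one belief. Direct calculation gives
$$\tfrac7{12}\big(f(x)-f(x/2)\big)+\tfrac5{12}\big(f(x)-f(2x)\big)=\frac{x\,h(x)}{18},\tag{2}$$
where
$$h(x)=\frac{9(3x-1)}{(x+1)(x+2)(2x+1)}=1-\frac{(x-1)^2(2x+11)}{(x+1)(x+2)(2x+1)}.$$
Thus $h$ is bounded on $(0,\infty)$ and tends to $0$ at infinity. Moreover $h(x)\le1$, with equality only at $x=1$.

**The process.** For each vertex $v$, create nodes $v$, $\mathsf{test}_v$ and $(v,1),\dots,(v,d)$. Add three nodes $\mathsf{stop}$, $\mathsf{half}$ and $\mathsf{double}$. Give each node an unreachable twin that has inverted $\lambda$ and $\mu^-$ and no outgoing transitions. The start node is $v_0$. This fixes $|Q|$, and hence $\eta$.

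Let $p_1,\dots,p_d$ be the $d$ smallest primes that are at least $1/\eta$. They are polynomially bounded and can be found by trial division. Encode a counter vector $c$ by the odds $x(c)=\prod_jp_j^{-c_j}$. Put
$$\varepsilon=\frac1{2\prod_jp_j},\qquad \rho=\eta\varepsilon,\qquad w=\frac{\rho\eta^2}{18(1-\rho)}.$$
The nodes behave as follows.

- Node $v$ has $\lambda_v=x(\delta(v))$, so $\varepsilon/\lambda_v\le1/2$. If $v$ has successors, it moves to $\mathsf{test}_v$ with probability $\varepsilon/\lambda_v$, and to a successor with probability $\varepsilon/\lambda_v$. The action selects the successor if the agent owns $v$. Otherwise the successor is uniform.
- If $v$ has no successors, it moves to $\mathsf{test}_v$ with probability $\varepsilon/((1-\rho)\lambda_v)\le1$.
- At $\mathsf{test}_v$, the action selects a node from $\{\mathsf{stop}\}\cup\{(v,j):j\notin Z(v)\}$, which is reached with probability $1$.
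- Node $(v,j)$ has $\lambda=p_j$. The action selects a node from the same set, which is reached with probability $1/(\eta p_j)\le1$.
- Node $\mathsf{stop}$ moves to $\mathsf{half}$ with probability $7/12$ and to $\mathsf{double}$ with probability $5/12$. These two nodes have $\mu^-=1/2$ and $\mu^-=2$, respectively, and they end the process.

**The value of a test.** By (2), $U_k(\mathsf{stop},x)=\eta x h(x)/18$ for $k\ge2$. It is $0$ for $k\le1$. Passing through $(v,j)$ multiplies $x$ by $p_j$ and the subsequent payoff by $\eta/(\eta p_j)=1/p_j$. These factors cancel in front of $h$.

Define $\tau_k(v,x)=18\,U_k(\mathsf{test}_v,x)/(\eta^2x)$. It follows that $\tau_k(v,x)$ is the best of the following outcomes:

- $h(Ix)$, where $I$ is a product of at most $k-3$ primes $p_j$ with $j\notin Z(v)$, repetitions allowed;
- $0$, if the agent can run out of time.

In particular, $\inf h\le\tau_k\le1$.

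Let $c'$ be the counter vector after a visit to $v$. By unique factorization, some product $I$ of the permitted primes satisfies $Ix(c')=1$ exactly when the visit is legal. If the visit is illegal, the numbers $Ix(c')$ lie in a discrete set and avoid $1$, while $h$ tends to $0$ at infinity. Therefore
$$\begin{aligned}&\text{legal visit:}&&\tau_k(v,x(c'))=1\ \text{ for all }k\ge\|c'\|_1+3,\\&\text{illegal visit:}&&\sup\nolimits_k\tau_k(v,x(c'))<1.\end{aligned}\tag{3}$$

**The value of the game.** Define $W_k(v,c)=U_k(v,x(c))/(w\,x(c))$ and $c'=c+\delta(v)$. Then $W_0=0$. Substituting the transition probabilities into (1), the factors $\lambda_v$ cancel and we obtain
$$W_{k+1}(v,c)=(1-\rho)\,\tau_k(v,x(c'))+\rho\operatorname*{opt}_{v'}W_k(v',c').\tag{4}$$
Here opt is the maximum over successors if the agent owns $v$, and their average otherwise. If $v$ has no successors, then $W_{k+1}(v,c)=\tau_k(v,x(c'))$.

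By induction, $\inf h\le W_k\le1$. The payments in (1) are bounded and $\eta<1$, so the limits $W_\infty$ and $\tau_\infty$ exist and satisfy the same equations.

Take the OAMDP $M^+$ of Lemma 2 and let $K=\gamma w$. Exchanging twins inverts $\lambda$ and $\mu^-$, so $M^-$ has value zero. Hence
$$V_{2k-1}(M^+)=K\,W_k(v_0,0).$$

For (i), suppose $W_k(v,c)=1$, where $k$ may be infinite. Then $k\ge1$. By (3) and (4), the visit to $v$ is legal. If $v$ has successors, then $W_{k-1}(v',c')=1$ for some successor when the agent owns $v$, and for every successor otherwise. The agent wins by maintaining this equality.

For (ii), let $E$ be the supremum of $1-W_\infty(v,c)$ over the positions from which the agent wins. It is finite and nonnegative. At such a position the visit is legal, and the agent can ensure that the next position, if there is one, is also winning. Thus (3) and (4) give $E\le\rho E$, so $E=0$.

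For (iii), all counter vectors reached under the strategy have $\|c'\|_1\le dt$. By (3), (4) and induction on $r$, we have $W_k=1$ at every position reached under the strategy with at most $r$ visits left, whenever $k\ge r+dt+3$. Take $r=t$. □

### 5.2 THE REDUCTIONS

*Proof of Theorem 2.* Alternating polynomial time equals PSPACE, and alternating polynomial space equals EXPTIME (Chandra et al., 1981). In both cases we may take a polynomial-space machine all of whose branches halt within a known time bound. The bound is polynomial in the first case and exponential in the second.

Use one counter for each pair of a tape cell and a symbol. After $v_0$, one vertex increments the counters that describe the initial tape. The control state and head position are stored in the vertex. A machine step takes three visits:

1. The agent names the scanned symbol.
2. The counter of that cell and symbol is decremented, which is legal only if the symbol is correct. A transition is then chosen, by the agent in an existential state and by the opponent in a universal state.
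3. The counter of the written symbol is incremented.

Accepting states have no successors. Rejecting states decrement an extra counter that is never incremented.

The agent wins exactly when the machine accepts, and the length of plays is linear in the time bound. Parts 1 and 2 follow from Lemma 3(i) and (iii). The horizon is polynomial in the first case and has polynomially many bits in the second.

For part 3, halting of two-counter machines started with zero counters is r.e.-complete (Minsky, 1967). An increment is a single vertex. A conditional decrement of counter $j$ is an agent vertex with two successors, one with $Z=\{j\}$ and one that decrements counter $j$. Exactly one of these visits is legal. The halt instruction decrements a third counter that is never incremented. The agent wins exactly when the machine runs forever, so Lemma 3(i) and (ii) apply. □

**Corollary 1.** *With two types and the reward $R_{\rm leg}$, the value problem is PSPACE-complete for unary horizons and EXPTIME-complete for binary horizons. For $\gamma<1$, the infinite-horizon value problem is co-r.e.-complete, and hence undecidable.*

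## 6 THE COMPLEXITY OF GENERAL REWARDS

Identity (2) is specific to legibility. We next show that PSPACE-hardness is not. Call a two-type reward *exceptional* if, for some real constants,
$$F(z)=C_0+C_1z\qquad\text{or}\qquad F(z)=C_0+C_1e^{\kappa z}.$$

**Theorem 3.** *Fix $\gamma$ and an admissible two-type reward $R$. If $R$ is exceptional, the precision problem is solvable in polynomial time. Otherwise it is PSPACE-hard under polynomial-time Turing reductions, even with a uniform prior, and so is the value problem with a unary horizon.*

The reward need not be differentiable, monotone or concave. The first step is to build a strictly concave peak from its translates. Let $\xi$ be the sum of two independent uniform variables on $[0,1]$, and put $F_\nu(z)=\mathbb E\,F(z+\nu\xi)$.

**Lemma 4.** *Let $F$ be continuous and not exceptional. There are positive rationals $\nu,r,c$ and rationals $u_1,u_2,\alpha_1,\alpha_2$ with $|\alpha_1|+|\alpha_2|=1$ such that*
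$$G(z)=\alpha_1F_\nu(z+u_1)+\alpha_2F_\nu(z+u_2)$$
*is twice continuously differentiable, satisfies $G''\le-c$ on $[-2r,2r]$, and has a critical point $z^*\in(-r,r)$.*

*Proof.* Each average over a sliding interval adds one continuous derivative, so $F_\nu$ is $C^2$. Also, $F_\nu\to F$ pointwise as $\nu\to0$.

We claim that for some rational $\nu>0$, the vectors $(F_\nu'(u),F_\nu''(u))$ with $u\in\mathbb R$ span $\mathbb R^2$. Suppose not. Then each nonconstant $F_\nu$ satisfies $F_\nu''=\kappa F_\nu'$ for a constant $\kappa=\kappa(\nu)$. It therefore lies in the space $E_\kappa$ spanned by $1$ and $e^{\kappa z}$, or by $1$ and $z$ if $\kappa=0$.

Smoothing maps nonconstant members of $E_\kappa$ to nonconstant members of $E_\kappa$. If $F_\nu$ and $F_{\nu'}$ are both nonconstant, then $(F_\nu)_{\nu'}=(F_{\nu'})_\nu$ is a nonconstant member of both $E_{\kappa(\nu)}$ and $E_{\kappa(\nu')}$. This forces $\kappa(\nu)=\kappa(\nu')$. So all $F_\nu$ with rational $\nu$ lie in a single space $E_\kappa$. A finite-dimensional space of functions is closed under pointwise limits, so $F\in E_\kappa$, a contradiction.

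By continuity, we can choose rational $u_1,u_2$ at which the two vectors are independent. Choose real $\alpha_1,\alpha_2$ so that $G'(0)=0$ and $G''(0)=-1$. For a small rational $r>0$, we have $G''<-1/2$ on $[-2r,2r]$ and $G'(-r)>0>G'(r)$. These strict inequalities persist when $\alpha_1,\alpha_2$ are replaced by nearby rationals. Dividing by $|\alpha_1|+|\alpha_2|$ completes the proof. □

*Proof of Theorem 3.* **Exceptional rewards.** Let $g_k=\sum_{t<k}\gamma^t$, and let $\ell(s,a,s')$ be the likelihood ratio of a transition. In the linear case, induction shows that the optimal value of $k$ rewards from state $s$ at odds $x$ is $g_k(C_0+C_1\ln x)+Y_k(s)$, where $Y_0=0$ and
$$Y_{k+1}(s)=\gamma\max_a\sum_{s'}T(s,a,s')\big[C_1g_k\ln\ell(s,a,s')+Y_k(s')\big].$$
In the exponential case it is $g_kC_0+x^\kappa Y_k(s)$, where $Y_0=0$ and
$$Y_{k+1}(s)=C_1+\gamma\max_a\sum_{s'}T(s,a,s')\,\ell(s,a,s')^\kappa\,Y_k(s').$$
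The constants can be recovered to any precision from $f(1)$, $f(2)$ and $f(4)$. Magnitudes and errors grow by at most an exponential factor over the whole recursion, so polynomially many bits suffice.

**A subset-sum game.** Now let $R$ be nonexceptional. The constants of Lemma 4 depend only on $R$ and are built into the reduction. We reduce from QSAT with a 3CNF matrix, which is PSPACE-complete (Stockmeyer and Meyer, 1973).

The formula defines a sequence of $n_0$ rounds. In each round, the agent or a fair coin selects one of two integers.

- Each variable has a round, in quantifier order. The agent plays existential variables and the coin plays universal ones. A truth value carries the sum of $6^j$ over the clauses $j$ that it satisfies.
- Each clause $j$ then has two agent rounds, each with options $0$ and $6^j$.
- In the last round, both options equal $-3\sum_j6^j$.

Let $X$ be the total. Before the last round no base-6 digit exceeds $5$, so $X=0$ exactly when every clause digit equals $3$. The agent can arrange this exactly when every clause is satisfied. Hence it can force $X=0$ if the formula is true. If the formula is false, every deterministic strategy has $\mathbb E X^2\ge2^{-n_0}$.

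**Locating the peak.** The reduction does not know $z^*$, so we let the agent find it. Prepend $N$ agent rounds with options $\pm r2^{-i}$ for $i=1,\dots,N$, and call their total $Y$. Every point of $[-r,r]$ is within $r2^{-N}$ of a possible value of $Y$.

Scale the options of the original rounds by $\zeta=r/L_0$, where $L_0$ is the sum over those rounds of the largest absolute value of an option. There are now $n=N+n_0$ rounds, with rational options $o_i^0,o_i^1$. Their partial sums $z_0=0,z_1,\dots,z_n$ stay in $[-2r,2r]$.

For $\omega\in\{0,1/2\}$, put $\omega_i=1$ for $i\le N$ and $\omega_i=\omega$ for $i>N$. Maximizing over deterministic strategies, define
$$\begin{aligned}J_\omega&=\max\ \mathbb E\sum_{i=1}^n\omega_i\big(G(z_i)-G(z_{i-1})\big)\\&=\max\ \mathbb E\big[(1-\omega)G(Y)+\omega G(Y+\zeta X)\big]-G(0).\end{aligned}$$
If the formula is true, the agent can choose the best $Y$ and force $X=0$. So $J_{1/2}\ge J_0$.

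Suppose the formula is false, and let $g=c\zeta^22^{-n_0}/8$. Since $G''\le-c$,
$$\tfrac12G(Y)+\tfrac12G(Y+\zeta X)\le G(Y+\zeta X/2)-\frac{c\zeta^2X^2}{8}\le G(z^*)-\frac{c\zeta^2X^2}{8}.$$
Therefore $J_{1/2}\le G(z^*)-G(0)-g$. As $G$ is Lipschitz on $[-r,r]$, a polynomial $N$ ensures $J_0\ge G(z^*)-G(0)-g/2$. Thus $J_{1/2}\le J_0-g/2$. Estimating both numbers to within $g/10$ decides the formula.

**The process.** We express $J_\omega$ by a contrast process, first allowing irrational multipliers. For each round $i$ and option $e\in\{0,1\}$, there is a node $(i,e)$ with $\lambda=\exp(o_i^e)$. The start node moves to $(1,e)$, where $e$ is selected as in round 1.

From $(i,e)$ with $i<n$, the process moves with probability $1/2$ to $(i+1,e')$, where $e'$ is selected as in round $i+1$. From every $(i,e)$, it moves with probability $\omega_i2^{i-n-1}$ into a *probe*. The probe offers no choices and does the following, for a parameter $L$:

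1. It waits $n-i$ steps.
2. It draws $j\in\{1,2\}$ with probability $|\alpha_j|$ and multiplies the odds by $e^{u_j}$.
3. Twice for each $l=1,\dots,L$, it flips a fair coin and multiplies the odds by $\exp(\nu2^{-l})$ on heads.
4. It ends in a node with $(\mu^+,\mu^-)=(1,\exp(-o_i^e))$. The two entries are exchanged if $\alpha_j<0$.

Each probe has $O(n+L)$ nodes, and all paying nodes are at depth $D=n+2L+2$. A probe is entered after round $i$ with probability $2^{1-i}\omega_i2^{i-n-1}=\omega_i2^{-n}$, independently of the options selected. Its expected payment is $G(z_i)-G(z_{i-1})$, except that the two uniform variables in $\xi$ are truncated to $L$ bits.

Now round each multiplier to a rational with logarithmic error at most $2^{-L}$. Then
$$U_{D+1}(q_0,1)=\eta^D2^{-n}\tilde J_\omega,$$
where $\tilde J_\omega$ is $J_\omega$ with this truncation and rounding. Together they move each argument of $F$ by at most $(D+1+2\nu)2^{-L}$. For large $L$, all arguments stay in a compact interval that depends only on $R$. Let $C$ and $\chi$ be a Hölder constant and exponent of $F$ on that interval. Then
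$$|\tilde J_\omega-J_\omega|\le2nC\big((D+1+2\nu)2^{-L}\big)^\chi\le g/20$$
for a polynomial $L$.

Apply Lemma 2 with horizon $H=2D+1$. Computing $V_H(M^+)$ and $V_H(M^-)$ to within $\gamma\eta^D2^{-n}g/40$ gives $\tilde J_\omega$ to within $g/20$. This precision has polynomially many bits. Four calls to the precision problem therefore decide the formula. □

For example, entropy and $\log b(\theta_1)$ are hard, while the log-odds are easy. Every nonconstant exceptional reward is unbounded, which leads to a simpler statement for bounded rewards.

**Corollary 2.** *Fix any number of types $|\Theta|\ge2$ and any bounded, nonconstant, admissible reward. The precision problem is solvable in polynomial space and is PSPACE-hard under polynomial-time Turing reductions.*

*Proof.* The upper bound is Theorem 1(a). Choose positive rational beliefs $b,b'$ with $R(b)\ne R(b')$, and let
$$b_z(\theta)\propto b(\theta)\big(b'(\theta)/b(\theta)\big)^z,\qquad F(z)=R(b_z).$$
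This $F$ is bounded, nonconstant and locally Hölder, so Lemma 4 applies.

Repeat the reduction with prior $b$. Replace each multiplier $e^o$ by a rational approximation of the vector $\big((b'(\theta)/b(\theta))^o\big)_\theta$, which acts on beliefs by coordinatewise multiplication and normalization. Lemma 1 holds for such vectors with $p_\theta=\ell_\theta/\sum_{\theta'}\ell_{\theta'}$. The first claim of Lemma 2 holds because its proof only composes and inverts multipliers. The perturbed beliefs stay in a fixed compact set of positive beliefs, so the error bound holds with different constants. □

## 7 HARDNESS UNDER BST UPDATES

The observer of Lemma 1 is mistaken about the dynamics. Applications commonly use the BST update of Baker et al. (2009), in which the agent is modeled as approximately rational.

Fix any $\beta>0$. Call an observer *goal-based* if its table has the form
$$\hat{Pr}(s',a\mid\theta,s)=T(s,a,s')\,\hat\pi(a\mid s,\theta),\qquad \hat\pi(a\mid s,\theta)\propto\exp\big(\beta Q_\theta^*(s,a)\big).$$
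Here $Q^*_\theta$ is the optimal Q-function for the true dynamics $T$ and some real-valued reward $r_\theta$. The input is still the rational table $\hat{Pr}$.

**Theorem 4.** *Consider two types and goal-based observers.*

*(a) For bounded $R$, the lower bounds of Theorems 2 and 3 hold if an action-dependent task reward may be added to $R$.*

*(b) If $f$ is monotone, the lower bound of Theorem 3 holds without a task reward, with a nonuniform prior given in the input.*

*Proof.* We replace Lemma 1. Split each action $a$ into $(a,1)$ and $(a,0)$, both with the transitions of $a$. With $p_i(s)$ as in that lemma, set
$$\hat\pi((a,1)\mid s,\theta_i)=\frac{p_i(s)}{|A|},\qquad\hat\pi((a,0)\mid s,\theta_i)=\frac{1-p_i(s)}{|A|}.$$
Action $(a,1)$ multiplies the odds by $\ell(s)$, and $(a,0)$ multiplies them by $1/\ell(s)$.

This observer is goal-based. Define $r_\theta(s,\cdot)=\beta^{-1}\ln\big(\hat\pi(\cdot\mid s,\theta)/\max\hat\pi(\cdot\mid s,\theta)\big)$, where the maximum is over actions. These rewards are nonpositive, and each state has an action with reward zero. So the optimal value is zero, $Q_\theta^*=r_\theta$, and the softmax policy is $\hat\pi$.

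For (a), give each action $(a,0)$ a penalty larger than $(\sup R-\inf R)(H+1)$. For the infinite horizon, use a penalty larger than $(\sup R-\inf R)/(1-\gamma)$. Such an action is never optimal, so all values are unchanged.

For (b), exchange the types if necessary so that $f$ is nondecreasing. By backward induction, the optimal value is nondecreasing in the odds. If every $\ell(s)\ge1$, then $(a,1)$ is at least as good as $(a,0)$, and no penalty is needed.

To arrange this in the proof of Theorem 3, multiply all $\ell(s)$ by an integer $\Lambda\ge\max_s1/\ell(s)$, and use prior odds $\Lambda^{-H}$. The odds at time $H$ are unchanged.

In that construction, $\mu^+=\mu^-$ at all depths below $D$. Before time $H=2D+1$, the odds are therefore the same function of the node sequence in $M^+$ as in $M^-$. The node sequence has the same distribution in both models under every policy. So, with or without the rescaling, the expected rewards before time $H$ cancel in $V_H(M^+)-V_H(M^-)$. This difference is thus unchanged, and the reduction goes through. □

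In particular, maximizing legibility alone is PSPACE-hard under Turing reductions for a BST observer who knows the dynamics and distinguishes just two goals.

## 8 CONCLUSION

The hardness of exact observer-aware planning does not depend on many types or on an elaborate reward. With two types and linear legibility, the value problem is PSPACE-complete, EXPTIME-complete or undecidable, depending on the horizon. Among admissible two-type rewards, only those affine in the log-odds or in a power of the odds admit polynomial-time computation to a given number of bits, unless P = PSPACE.

Our reductions use stochastic transitions and very small differences in value. They do not rule out efficient approximation to inverse-polynomial accuracy with few types, and they give a reason to pursue approximations such as those of Miura et al. (2024). We leave open whether the infinite-horizon problem remains undecidable for goal-based observers without a task reward, and whether it is undecidable for other rewards such as entropy.

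## References

Chris L. Baker, Rebecca Saxe, and Joshua B. Tenenbaum. Action understanding as inverse planning. *Cognition*, 113:329–349, 2009.

Nikhil Balaji, Stefan Kiefer, Petr Novotný, Guillermo A. Pérez, and Mahsa Shirmohammadi. On the complexity of value iteration. In *ICALP*, 2019.

Benjamin Bordais and Jean-François Raskin. Multi-environment MDPs with prior and universal semantics. *arXiv:2602.10938*, 2026.

Ashok K. Chandra, Dexter C. Kozen, and Larry J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

Anca D. Dragan, Kenton C. T. Lee, and Siddhartha S. Srinivasa. Legibility and predictability of robot motion. In *HRI*, pages 301–308, 2013.

Michael O. Duff. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst, 2002.

Christoph Haase and Stefan Kiefer. The odds of staying on budget. In *ICALP*, 2015.

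Ronald A. Howard and James E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18(7):356–369, 1972.

Salomé Lepers, Vincent Thomas, and Olivier Buffet. Observer-aware probabilistic planning under partial observability. *arXiv:2502.10568*, 2025.

Omid Madani, Steve Hanks, and Anne Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.

Peta Masters and Sebastian Sardina. Deceptive path-planning. In *IJCAI*, pages 4368–4375, 2017.

Marvin L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

Shuwa Miura, Olivier Buffet, and Shlomo Zilberstein. Approximation algorithms for observer aware MDPs. In *UAI*, PMLR 244:2573–2586, 2024.

Shuwa Miura and Shlomo Zilberstein. A unifying framework for observer-aware planning and its complexity. In *UAI*, PMLR 161:610–620, 2021.

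Jakob Piribauer and Christel Baier. On Skolem-hardness and saturation points in Markov decision processes. In *ICALP*, 2020.

Jakob Piribauer, Ocan Sankur, and Christel Baier. The variance-penalized stochastic shortest path problem. In *ICALP*, 2022.

Larry J. Stockmeyer and Albert R. Meyer. Word problems requiring exponential time. In *STOC*, pages 1–9, 1973.

Stephen Travers. The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science*, 369:211–229, 2006.

Yu Zhang, Sarath Sreedharan, Anagha Kulkarni, Tathagata Chakraborti, Hankz Hankui Zhuo, and Subbarao Kambhampati. Plan explicability and predictability for robot task planning. In *ICRA*, pages 1313–1320, 2017.
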